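\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\def\ep{\varepsilon}\def\si{\sigma}\def\om{\omega}\def\de{\delta}
\def\bbe{\bm{\beta}}\def\bth{\bm{\theta}}\def\bal{\bm{\alpha}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\bv{\bm{v}}\def\g{\bm{g}}
\def\X{\bm{X}}\def\Y{\bm{Y}}\def\R{\mathbb{R}}\def\D{\mathbb{D}}
\def\Ic{{\cal I}}\def\Jc{{\cal J}}\def\Kc{{\cal K}}\def\Lc{{\cal L}}
\def\Nc{{\cal N}}\def\Sc{{\cal S}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf #1.}\ \ }

\begin{document}
\title{On the Possibility of Uniform Posterior Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior robustness in linear regression is usually proved for outliers that diverge along prescribed lines.
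We ask whether some error model rejects distant outliers however they are placed.
If there is at least one continuous covariate, the answer is no for every prior that is bounded below by a power of the scale parameter near zero.
This holds for all error models with positive densities, including dependent and nonparametric ones, and for any number of nonoutliers.
Without covariates, independent errors still fail, but we construct exchangeable errors that succeed.
Their posterior also has the largest breakdown point that equivariance allows.

\par\vspace{4mm}
{\it Key words and phrases:\ breakdown point, gamma process, impossibility theorem, linear regression, posterior robustness.}
\end{abstract}

\section{Introduction}
A Bayesian model is called robust to outliers if observations that move far from the rest eventually have no effect on the posterior.
The idea goes back to Dawid (1973) and O'Hagan (1979); see O'Hagan and Pericchi (2012) for a review.
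When the scale is unknown, Student's $t$ errors reject outliers only in part (Andrade and O'Hagan, 2011; Gagnon and Hayashi, 2023).
Desgagn\'e (2015) obtained complete rejection with log-regularly varying errors, and Gagnon et al.\ (2020) extended it to regression.
Both results allow the usual noninformative prior, which suggests that robustness can come from the likelihood alone.

In these papers, and in Hamura et al.\ (2022), Hamura (2023) and Gagnon (2025), the outliers have the form $y_i=a_i+b_i\om$ with $\om\to\infty$.
Gagnon and Desgagn\'e (2024) describe the use of such paths as technical.
The proof of Hamura (2023), which needs no negative moments of the scale, shows where they matter.
Its Lemma 4.1 assumes that the $a_i$ and $b_i$ are generic, so that the outliers stay away from exact fits.
The distance at which outliers are rejected may therefore depend on how they are arranged.
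One would like a guarantee that depends only on their being far away.

This paper determines when such a guarantee is available, for all priors that are bounded below by a power of the scale near zero.
For the standard models it is easily seen to fail, by a mechanism that Fern\'andez and Steel (1999) identified for Student's $t$ errors.
The real question is whether a better error model can restore it.
We prove that in regression none can.
We also prove that the location-scale problem is an exception: there it is enough to pass log-regularly varying errors through a common gamma process.

Section \ref{sec:model} introduces the class of models and defines uniform robustness.
Section \ref{sec:conditions} states the two theorems and relates them to earlier conditions.
They are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.
A scaling lemma is proved in the Appendix, and the new error density is analyzed in the Supplementary Materials.

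\section{The Model}
\label{sec:model}
Let
\[
y_i=\x_i^\top\bbe+\si e_i,\qquad \x_i\in{\cal X}=\{1\}\times\R^{p-1},
\]
and write $\bth=(\bbe,\si)\in\R^p\times(0,\infty)$.
The case $p=1$ is the location-scale problem.
For a finite index set $\Ic$, let $\y_\Ic=(y_i)_{i\in\Ic}$ and let $\X_\Ic$ have rows $\x_i^\top$, $i\in\Ic$.
Index sets are in {\it general position} if they are disjoint and any $p$ covariate vectors from their union are linearly independent.

An {\it error model} assigns to every finite list $(\x_i)_{i\in\Ic}$ in ${\cal X}$ a positive joint density $q_\Ic$ for $(e_i)_{i\in\Ic}$.
We require only that these densities be consistent under relabeling and marginalization.
The errors may be dependent, their law may vary with the covariates, and any nuisance parameters of that law, finite-dimensional or not, may have been integrated out.
Given a positive and possibly improper prior density $\pi$, put
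\begin{equation}
p(\y_\Ic|\bth)=\si^{-|\Ic|}q_\Ic((\y_\Ic-\X_\Ic\bbe)/\si),\qquad
p(\y_\Ic)=\int p(\y_\Ic|\bth)\pi(\bth)d\bth .
\label{eq:lik}
\end{equation}
Conditional densities are the usual ratios.

Let $\Kc$, $\Lc$ and $\Nc$ index the nonoutliers, the outliers and any future observations.
We call the model {\it uniformly robust} if for every $\ell\ge1$ there is $k(\ell)\ge p$ with the following property.
Whenever $\Kc,\Lc,\Nc$ are in general position, $|\Lc|=\ell$ and $|\Kc|\ge k(\ell)$, we have for almost every $\y_\Kc$ that $p(\y_\Kc)<\infty$ and
\begin{equation}
\lim_{\om\to\infty}\ \esssup_{\y_\Lc:\ \min_{i\in\Lc}|y_i|\ge\om}\
\int\big|p(\bth,\y_\Nc|\y_\Kc,\y_\Lc)-p(\bth,\y_\Nc|\y_\Kc)\big|\,d(\bth,\y_\Nc)=0 .
\label{eq:def}
\end{equation}

The definition ignores null sets of data and lets $k(\ell)$ grow arbitrarily fast.
For independent errors, $\Nc$ is redundant, and (\ref{eq:def}) is the usual convergence of the posterior with the restriction on paths removed.
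For errors that are independent given a nuisance parameter, (\ref{eq:def}) follows from the same convergence for the posterior of all the unknowns.
In general, $\Nc$ expresses that a rejected observation should affect neither estimation nor prediction.

\section{Conditions for Uniform Posterior Robustness}
\label{sec:conditions}
Our first result is negative.

\begin{thm}
\label{thm:no}
Suppose that there is $a\in\R$ such that
\begin{equation}
\inf\{\si^{-a}\pi(\bbe,\si):\|\bbe\|\le R,\ 0<\si\le1\}>0\quad\text{for all }R>0 .
\label{eq:prior}
\end{equation}
\begin{itemize}
\item[{\rm(i)}] For any $p\ge1$, the model is not uniformly robust if the errors are independent, or if each $q_\Ic$ is bounded.
\item[{\rm(ii)}] If $p\ge2$, no error model is uniformly robust.
\end{itemize}
\end{thm}

Condition (\ref{eq:prior}) holds with $a=-1$ for $\pi=1/\si$.
It holds with $a=0$ for the flat prior, and for a normal prior on $\bbe$ with an independent half-Cauchy prior on $\si$.
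It holds with $a=\nu p$ for the prior $\beta_j|\si\sim(\nu/2)\si^{-1}(1+|\beta_j|/\si)^{-1-\nu}$ of Hamura (2023) when $\si$ is half-Cauchy.

The failure can be seen directly for independent errors with the density used in that paper,
\begin{equation}
f(z)=\frac{\gamma/2}{1+|z|}\,\frac1{\{1+\log(1+|z|)\}^{1+\gamma}},\qquad\gamma>0 .
\label{eq:f}
\end{equation}
Take a hyperplane $y=\x^\top\bal$ through $p-1$ nonoutliers that is as far out as we please at the covariates of the $\ell$ outliers, and put the outliers within $\de$ of it.
Integrating over $\|\bbe-\bal\|\le\de\le\si\le2\de$ shows that $p(\y)$ is at least a constant times $\de^{a+2-\ell}|\log\de|^{-(1+\gamma)|\Kc|}$.
The likelihood at a fixed $\bth$ is bounded, so the posterior density tends to zero with $\de$ if $\ell>a+2$.
For $\pi=1/\si$, two outliers thus defeat any number of nonoutliers.
Part (ii) says that no change of error model removes the problem for all $\ell$.

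Condition (\ref{eq:prior}) cannot be dropped.
Under (\ref{eq:f}), the ratio $f((y-\mu)/\si)/\{\si f(y)\}$ tends to $1$ as $|y|\to\infty$.
Treating $|\mu|\le|y|/2$ and $|\mu|>|y|/2$ separately bounds it by a constant times $(1+|\mu|)^2(1+1/\si)(1+|\log\si|)^{1+\gamma}$.
Dominated convergence then gives (\ref{eq:def}) for any proper prior under which $\|\bbe\|$, $1/\si$ and $|\log\si|$ have all moments.
Gagnon (2025) uses priors of this kind, and Hamura et al.\ (2022) also assume negative moments of $\si$.
By Theorem \ref{thm:no}, prior information against small scales is indispensable for uniform robustness in regression.
The theorem does not cover the contamination model of Hamura et al.\ (2024), in which the outliers have a scale unrelated to $\si$.
For a particular multivariate model in which outliers may diverge at different rates, see Arashi (2026).

Now let $p=1$.
Let $\psi$ be a positive continuous density on $\R$ such that $s^2\psi(s)$ has a finite positive limit as $|s|\to\infty$, and let $\lambda>0$.
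Let $G$ be a two-sided gamma process: $G(0)=0$, increments are independent, and $G(s')-G(s)$ is gamma with shape $\lambda(s'-s)$ and rate $\lambda$ for $s<s'$.
Draw $\xi_1,\xi_2,\dots$ from $\psi$, independently of each other and of $G$, and set
\begin{equation}
e_i=\sgn(\xi_i)\{\exp|G(\xi_i)|-1\} .
\label{eq:gamma}
\end{equation}
These errors form an infinite exchangeable sequence.

\begin{thm}
\label{thm:yes}
Let $p=1$ and let the errors be given by (\ref{eq:gamma}).
Suppose that $\pi$ is continuous and $\si\pi(\beta,\si)$ is bounded.
Suppose that $|\Kc|\ge|\Lc|+2$.
Fix distinct values $\y_\Kc$, and let $\y_\Lc$ range over all vectors for which the entries of $\y=(\y_\Kc,\y_\Lc)$ are distinct.
Then the posterior is proper and the following hold.
\begin{itemize}
\item[{\rm(i)}] As $\min_{i\in\Lc}|y_i|\to\infty$ in any manner, $p(\beta,\si|\y)\to p(\beta,\si|\y_\Kc)$ whenever $\beta\notin\{y_i:i\in\Kc\}$. Moreover, (\ref{eq:def}) holds for every $\Nc$.
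\item[{\rm(ii)}] There is $M>0$ such that for all $R>0$,
\[
\sup_{\y_\Lc}P\big(|\log\si|+\log(1+|\beta|)>R\,\big|\,\y\big)\le M/R .
\]
\end{itemize}
\end{thm}

Both theorems apply to $\pi=1/\si$ and to the two proper priors listed after Theorem \ref{thm:no}.
For each of these priors, a uniformly robust error model exists if and only if $p=1$.

Part (ii) also covers contamination that is not far away, such as points placed very close to a nonoutlier.
Thus the posterior quantiles of $\beta$ and $\log\si$ stay bounded when up to $\lfloor n/2\rfloor-1$ of $n$ distinct observations are replaced.
No location-invariant and scale-equivariant estimator of scale withstands more (Davies, 1987).

If $\psi(s)=(1+|s|)^{-2}/2$ and $G$ is replaced by the identity, then (\ref{eq:gamma}) gives independent errors with density (\ref{eq:f}) and $\gamma=1$.
Since $G(s)$ has mean $s$ and variance $|s|/\lambda$, that model is the limit as $\lambda\to\infty$.
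The gamma process makes near ties unsurprising, so that they no longer force $\si$ to zero.
Random quantile functions built from gamma processes have been used for other purposes; see von Renesse and Sturm (2009).
We do not study computation or large-sample behavior under (\ref{eq:gamma}).

\section{Proof of Theorem \ref{thm:no}}
\label{sec:proof1}
Throughout this section we assume (\ref{eq:prior}) and that the model is uniformly robust.
We study the likelihood of $\ell$ outliers of size $\om$ that lie within a bounded distance of one hyperplane.
The prior forces this likelihood to be at least about $\om^{-(p+1+a)}$, whatever $\ell$ is.
On the other hand, deleting $p-1$ of the outliers improves any such bound by the factor $\om^{p-1}$.
For $p\ge2$ this cannot go on indefinitely.

Let $\D=\{2,4,8,\dots\}$.
The first lemma, proved in the Appendix, describes how the likelihood changes when the outliers are dilated about a hyperplane through the observations in a set $\Jc$.

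\begin{lem}
\label{lem:scale}
Let $\Jc,\Kc,\Lc$ be in general position, with $|\Jc|\le p-1$, $|\Lc|=\ell$ and $|\Kc|\ge k(\ell)$.
Let $(\bth,\y_\Kc)$ and $\y_\Jc$ be independent random vectors with arbitrary densities.
Let $\bal_0$ be a linear function of $\y_\Jc$ with $\X_\Jc\bal_0=\y_\Jc$, where $\bal_0=\bm0$ if $\Jc=\emptyset$, and put
\[
F(\z)=p(\y_\Jc,\y_\Kc,\y_\Lc=\X_\Lc\bal_0+\z\,|\,\bth).
\]
For every $\ep>0$ there is $M>0$ with the following property.
Let $\om\in\D$, and let $\z$ be any random vector such that $(\y_\Jc,\z)$ has a density and is independent of $(\bth,\y_\Kc)$.
Then, for each statement below, the probability that it fails while $\min_i|z_i|\ge M$ is at most $\ep$:
\begin{itemize}
\item[{\rm(i)}] $\om^{-\ell-\ep}\le F(\om\z)/F(\z)\le\om^{-\ell+\ep}$;
\item[{\rm(ii)}] in the case $\Jc=\emptyset$, $F(\z)\ge p(\y_\Kc|\bth)\,p(\y_\Kc,\y_\Lc=\z)/\{2p(\y_\Kc)\}$.
\end{itemize}
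\end{lem}

Here and below, probabilities refer to auxiliary laws on the arguments of the densities, not to the model.
For nonnegative functions $F_\om$, $\om\in\D$, we write $F_\om\succeq\om^\kappa$ if $\om^{\ep-\kappa}F_\om\to\infty$ in probability for every $\ep>0$ and every absolutely continuous law of the arguments.
It is enough to check one law with a positive density, or the uniform laws on all compact boxes.
For a given law, it is enough that for some constant $C$ and all small $\ep$, we have $P(F_\om\ge\om^{\kappa-C\ep})\ge1-C\ep$ when $\om$ is large.
The relation is preserved when some arguments are integrated over a fixed set of positive measure.
To see this, pass to subsequences that diverge almost everywhere and apply Fatou's lemma.

Fix $\Kc$ in general position.
Let $H(\kappa,\ell)$ be the statement that, for every $\Lc$ of size $\ell$ such that $\Kc,\Lc$ are in general position,
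\[
p(\y_\Kc,\y_\Lc=\om\X_\Lc\bal+\bv\,|\,\bth)\succeq\om^{-\kappa}
\]
as a function of $(\bth,\y_\Kc,\bal,\bv)$, where $\bal\in\R^p$ and $\bv\in\R^\ell$.

\begin{lem}
\label{lem:base}
If $|\Kc|\ge k(\ell)$, then $H(p+1+a,\ell)$ holds.
\end{lem}

\noindent{\bf Proof.}\ \
Write $m=|\Kc|$.
We first let $\Kc$ play the role of the outliers.
Add a set $\Nc$, keeping general position, so that $|\Lc\cup\Nc|\ge k(m)$.
Let $\bth$, $\y_{\Lc\cup\Nc}$ and $\z\in\R^m$ be independent with positive densities, and apply Lemma \ref{lem:scale} to $(\emptyset,\Lc\cup\Nc,\Kc)$.
Choose $\tau\in\D$ so that $\min_i|\tau z_i|\ge M$ with probability at least $1-\ep$.
For $\om>\tau$, with probability at least $1-2\ep$,
\[
p(\y_{\Lc\cup\Nc},\y_\Kc=\om\z|\bth)\ge(\om/\tau)^{-m-\ep}\,p(\y_{\Lc\cup\Nc},\y_\Kc=\tau\z|\bth).
\]
The last factor is positive and free of $\om$.
Since $\ep$ is arbitrary, integrating out $\y_\Nc$ gives
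\begin{equation}
p(\y_\Kc=\om\z,\y_\Lc=\bv|\bth)\succeq\om^{-m}.
\label{eq:swap}
\end{equation}

Next, in the integral defining the marginal density, write the parameter as $(\bal+\bbe/\om,\si/\om)$.
By (\ref{eq:lik}), with $\z=\y_\Kc-\X_\Kc\bal$,
\begin{align*}
&p(\y_\Kc,\y_\Lc=\X_\Lc\bal+\bv/\om)\\
&\qquad=\om^{m+\ell-p-1}\int\pi(\bal+\bbe/\om,\si/\om)\,p(\y_\Kc=\om\z,\y_\Lc=\bv|\bth)\,d\bth .
\end{align*}
Restrict the integral to $\|\bbe\|\le1$ and $1/2\le\si\le1$.
By (\ref{eq:prior}) and (\ref{eq:swap}),
\begin{equation}
p(\y_\Kc,\y_\Lc=\X_\Lc\bal+\bv/\om)\succeq\om^{\ell-p-1-a}
\label{eq:marg}
\end{equation}
as a function of $(\y_\Kc,\bal,\bv)$.

Finally, let $(\bth,\y_\Kc)$ have a positive density, and let $\bal$ and $\bv$ be standard normal, all three being independent.
Take $F$ and $M$ from Lemma \ref{lem:scale} for $(\emptyset,\Kc,\Lc)$.
Put $\z=\tau(\X_\Lc\bal+\bv/\om)$, where $\tau\in\D$ is now chosen so that $\min_i|z_i|\ge M$ with probability at least $1-\ep$ for all $\om$.
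Apply part (ii) of that lemma, and (\ref{eq:marg}) at $(\y_\Kc,\tau\bal,\tau\bv)$.
For large $\om$, with probability at least $1-3\ep$,
\begin{equation}
\min_i|z_i|\ge M\quad\text{and}\quad F(\z)\ge\om^{\ell-p-1-a-\ep}.
\label{eq:spike}
\end{equation}
Part (i), with the dilation $\om/\tau$, then gives $F(\om\X_\Lc\bal+\bv)\ge\om^{-(p+1+a)-2\ep}$ with probability at least $1-4\ep$.
\hfill$\Box$

\bigskip
The next lemma is where covariates enter.
In its proof the same $p-1$ observations are treated first as outliers and then as nonoutliers.

\begin{lem}
\label{lem:step}
Let $p\ge2$ and $|\Kc|\ge\max\{k(\ell),k(\ell+p-1)\}$.
Then $H(\kappa,\ell+p-1)$ implies $H(\kappa-p+1,\ell)$.
\end{lem}

\noindent{\bf Proof.}\ \
Fix $\Lc$ of size $\ell$.
By polar coordinates and dominated convergence, it suffices to prove, for almost every unit vector $\g\in\R^p$, that
\begin{equation}
p(\y_\Kc,\y_\Lc=\om t\X_\Lc\g+\bv\,|\,\bth)\succeq\om^{p-1-\kappa}
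\label{eq:ray}
\end{equation}
as a function of $(\bth,\y_\Kc,t,\bv)$, where $t>0$.
We may assume that $\g$ is not parallel to the first coordinate axis and that $\x_i^\top\g\ne0$ for $i\in\Kc\cup\Lc$.

The affine space ${\cal X}\cap\g^\perp$ spans $\g^\perp$.
Choose $p-1$ points of it one at a time, each outside the spans of all sets of $p-1$ covariate vectors already present.
This is possible because each such span contains some $\x_i$ with $i\in\Kc\cup\Lc$, and so does not contain ${\cal X}\cap\g^\perp$.
We obtain a set $\Jc$ of size $p-1$ such that $\X_\Jc\g=\bm0$ and $\Jc,\Kc,\Lc$ are in general position.
Put $\Sc=\Jc\cup\Lc$.

Let $(\bth,\y_\Kc)$, $t$ and $\bv$ be independent and uniform on compact boxes, and fix $\ep>0$.
We make three choices in order.
First, take $M_1$ from Lemma \ref{lem:scale} for $(\emptyset,\Kc,\Sc)$.
Second, let $\y_\Jc$ be uniform on $[M_1,M_1+1]^{p-1}$ and independent of the other variables, and take $\bal_0$ and $M_2$ from Lemma \ref{lem:scale} for $(\Jc,\Kc,\Lc)$.
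Third, for $\tau<\om$ in $\D$, put
\[
\rho=\om/\tau,\qquad
\z=\tau t\X_\Lc\g+(\bv-\X_\Lc\bal_0)/\rho,\qquad
\Y=(\y_\Jc,\ \X_\Lc\bal_0+\z),
\]
and fix $\tau$ so large that $\min_i|Y_i|\ge M_1$ and $\min_i|z_i|\ge M_2$ for all $\om>\tau$.
This can be done because $\bv$ and $\bal_0$ are bounded and $t$ is bounded away from zero.

We have
\[
\rho\Y=\X_\Sc(\rho\bal_0+\om t\g)+(\bm0,\ \bv-\X_\Lc\bal_0).
\]
Thus $\rho\Y$ lies in a set $\{\X_\Sc\bal+\bv':\|\bal\|\le R\om,\ \|\bv'\|\le R\}$ with $R$ free of $\om$.
Its density is $O(\om^{-p})$.
Indeed, its $\Jc$-part has density $\rho^{-(p-1)}$, and given that part, its $\Lc$-part is a translate of $\om t\X_\Lc\g+\bv$, which has density $O(1/\om)$.
On the same set, the centered normal density with covariance $\bm I+\om^2\X_\Sc\X_\Sc^\top$ is at least a constant times $\om^{-p}$.
Hence the law of $\rho\Y$ is at most a fixed multiple of the law of $\om\X_\Sc\bal+\bv'$ for standard normal $(\bal,\bv')$.
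By $H(\kappa,\ell+p-1)$, with probability tending to one,
\[
p(\y_\Kc,\y_\Sc=\rho\Y|\bth)\ge\om^{-\kappa-\ep}.
\]

Now contract all of $\Sc$ and then dilate $\Lc$ alone.
By part (i) of Lemma \ref{lem:scale}, each of the inequalities
\begin{align*}
p(\y_\Kc,\y_\Sc=\Y|\bth)&\ge\rho^{\ell+p-1-\ep}\,p(\y_\Kc,\y_\Sc=\rho\Y|\bth),\\
p(\y_\Jc,\y_\Kc,\y_\Lc=\X_\Lc\bal_0+\rho\z|\bth)&\ge\rho^{-\ell-\ep}\,p(\y_\Kc,\y_\Sc=\Y|\bth)
\end{align*}
holds with probability at least $1-\ep$.
Moreover, $\X_\Lc\bal_0+\rho\z=\om t\X_\Lc\g+\bv$, which does not involve $\y_\Jc$.
So for large $\om$, with probability at least $1-3\ep$,
\[
p(\y_\Jc,\y_\Kc,\y_\Lc=\om t\X_\Lc\g+\bv|\bth)\ge2\om^{p-1-\kappa-4\ep}.
\]
By Markov's inequality, with probability at least $1-6\ep$ over $(\bth,\y_\Kc,t,\bv)$, this holds on at least half of the unit cube in which $\y_\Jc$ lies.
Integrating out $\y_\Jc$ shows that the left side of (\ref{eq:ray}) is at least $\om^{p-1-\kappa-4\ep}$ on that event.
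This proves (\ref{eq:ray}).
\hfill$\Box$

\pf{Proof of Theorem \ref{thm:no}}
For part (i), take $\ell>p+2+a$, $|\Kc|\ge k(\ell)$ and $\ep=1/6$ in (\ref{eq:spike}).
Then $F(\z)$ is not bounded in probability as $\om\to\infty$.
This is impossible if $q_{\Kc\cup\Lc}$ is bounded.
If the errors are independent, then $F(\z)=p(\y_\Kc|\bth)\prod_{i\in\Lc}p(y_i=z_i|\bth)$.
Each $z_i$ is centered normal and independent of $\bth$, with variance bounded away from zero and infinity.
Each factor is therefore bounded in probability, which is again a contradiction.

For part (ii), choose an integer $j\ge0$ such that $\kappa=p+1+a-j(p-1)<p$.
Put $\ell_0=p+j(p-1)$ and take $|\Kc|\ge\max_{\ell\le\ell_0}k(\ell)$.
Lemma \ref{lem:base} gives $H(p+1+a,\ell_0)$, and $j$ applications of Lemma \ref{lem:step} give $H(\kappa,p)$.
Let $|\Lc|=p$, and let $(\y_\Kc,\bal,\bv)$ be standard normal and independent of $\bth$.
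Since $\X_\Lc$ is invertible, the density of $(\y_\Kc,\om\X_\Lc\bal+\bv)$ is $O(\om^{-p})$.
Since $p(\y_\Kc,\y_\Lc|\bth)$ integrates to one,
\[
E\big[p(\y_\Kc,\y_\Lc=\om\X_\Lc\bal+\bv|\bth)\big]=O(\om^{-p}).
\]
This contradicts $H(\kappa,p)$.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:yes}}
\label{sec:proof2}
Write $\langle x\rangle=1+|\log x|$.
For $\bth=(\beta,\si)$ and $\bth'=(\beta',\si')$, let
\[
A(\bth,\bth')=\frac{\si+\si'+|\beta-\beta'|}{\si},\qquad
w(\bth,\bth')=\langle A(\bth,\bth')\rangle\,\langle A(\bth',\bth)\rangle .
\]
Since $A(\bth,\bth')\ge\si'/\si$, we have
\[
A(\bth,\bth')A(\bth',\bth'')\ge A(\bth,\bth')+(\si''+|\beta'-\beta''|)/\si\ge A(\bth,\bth'')\ge1 .
\]
The symmetric function $w$ therefore satisfies
\begin{equation}
w(\bth,\bth'')\le w(\bth,\bth')\,w(\bth',\bth'').
\label{eq:sub}
\end{equation}

The following lemma is proved in the Supplementary Materials.
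By its first part, each gap between consecutive observations attracts $\bth$ toward its own position and length, and all gaps do so with the same strength.

\begin{lem}
\label{lem:gaps}
Let the errors be given by (\ref{eq:gamma}).
\begin{itemize}
\item[{\rm(i)}]
Let $y_1,\dots,y_n$ be distinct and let $r=\min_i|y_i-\beta|>0$.
For $j=1,\dots,n-1$, let $\bth_j=(\beta_j,\si_j)$ consist of the midpoint and the length of the $j$th gap between the ordered observations.
Then
\[
p(\y|\bth)\asymp\frac1{r\langle r/\si\rangle^2}\prod_{j=1}^{n-1}\frac1{\si_j\,w(\bth,\bth_j)^2},
\]
where $\asymp$ means that the ratio lies between positive constants depending only on $n$, $\lambda$ and $\psi$.
\item[{\rm(ii)}]
There is a positive function $c(\y_\Lc)$ with the following property.
Fix $\Ic$ disjoint from $\Lc$, distinct values $\y_\Ic$, and $\bth$ with $\beta\notin\{y_i:i\in\Ic\}$.
Then $p(\y_\Ic,\y_\Lc|\bth)/c(\y_\Lc)\to p(\y_\Ic|\bth)$ as $\min_{i\in\Lc}|y_i|\to\infty$ through vectors with distinct entries.
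\end{itemize}
\end{lem}

\pf{Proof of Theorem \ref{thm:yes}}
Let $n=|\Kc|+|\Lc|$, $\bth_0=(0,1)$, $W(\bth)=w(\bth,\bth_0)$ and
\[
B(\y)=\prod_{j=1}^{n-1}\frac1{\si_j\,w(\bth_0,\bth_j)^2}.
\]
We have $W(\bth)\ge\max\{\langle\si\rangle,\langle1+|\beta|\rangle\}$, so the sets $\{W\le R\}$ are compact.
The constants $M_1,M_2,\dots$ below do not depend on $\y_\Lc$.

Between each pair of consecutive nonoutliers, select the longest gap of the full sample.
The $|\Kc|-1$ selected points $\bth_j$ lie in a compact set determined by $\y_\Kc$ and $n$.
For them, (\ref{eq:sub}) gives
\[
\frac{w(\bth_0,\bth_j)}{w(\bth,\bth_j)}\le\frac{w(\bth_0,\bth_j)^2}{W(\bth)}\le\frac{M_1}{W(\bth)}.
\]
For each of the other $|\Lc|$ gaps, (\ref{eq:sub}) bounds the same ratio by $W(\bth)$.
Since $|\Kc|-1-|\Lc|\ge1$, part (i) of Lemma \ref{lem:gaps} yields
\begin{equation}
p(\y|\bth)\le\frac{M_2B(\y)}{r\langle r/\si\rangle^2\,W(\bth)^2}.
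\label{eq:upper}
\end{equation}
For every gap the ratio is also at least $1/W(\bth)$.
On a compact set of $\bth$, the quantity $r\langle r/\si\rangle^2$ is bounded, because $r\le\min_{i\in\Kc}|y_i-\beta|$.
Hence, on each compact set,
\begin{equation}
p(\y|\bth)\ge B(\y)/M_3 ,
\label{eq:lower}
\end{equation}
and in particular $p(\y)\ge B(\y)/M_4$.

For every $\si$,
\[
\int\frac{d\beta}{r\langle r/\si\rangle^2}\le\sum_{i=1}^n\int\frac{d\beta}{|y_i-\beta|\langle|y_i-\beta|/\si\rangle^2}=4n .
\]
Since $\si\pi$ is bounded, (\ref{eq:upper}) gives, for $R\ge1$,
\begin{equation}
\int_{W\ge R}p(\y|\bth)\pi(\bth)d\bth
\le M_5B(\y)\int_0^\infty\frac{d\si}{\si\max\{R,\langle\si\rangle\}^2}
\le\frac{4M_5B(\y)}R .
\label{eq:tail}
\end{equation}
The case $R=1$ shows that the posterior is proper, also when $\Lc=\emptyset$.
Dividing by $p(\y)$ proves part (ii), since $|\log\si|+\log(1+|\beta|)\le2W(\bth)$.

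For part (i), take any sequence of $\y_\Lc$ with $\min_{i\in\Lc}|y_i|\to\infty$.
Part (ii) of Lemma \ref{lem:gaps} and (\ref{eq:lower}), used at a single $\bth$, show that $B(\y)/c(\y_\Lc)$ is bounded along the sequence.
On $\{W\le R\}$ we eventually have $r=\min_{i\in\Kc}|y_i-\beta|$, so (\ref{eq:upper}) bounds $p(\y|\bth)\pi(\bth)/c(\y_\Lc)$ there by a fixed integrable function.
Apply dominated convergence on this set and (\ref{eq:tail}) outside it, and let $R\to\infty$.
We obtain $p(\y)/c(\y_\Lc)\to p(\y_\Kc)$.
By part (ii) of Lemma \ref{lem:gaps} with $\Ic=\Kc\cup\Nc$, it follows that
\[
p(\bth,\y_\Nc|\y)\to p(\bth,\y_\Nc|\y_\Kc)
\]
whenever $\beta$ and the entries of $\y_{\Kc\cup\Nc}$ are distinct.
Scheff\'e's lemma gives convergence in $L^1$.
As the sequence was arbitrary, (\ref{eq:def}) follows.
\hfill$\Box$

\section{Appendix. Proof of Lemma \ref{lem:scale}}
Add a set $\Nc$ with $|\Nc|\ge k(\ell)$, keeping general position.
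We use (\ref{eq:def}) for the triples $(\Jc\cup\Kc,\Lc,\Nc)$ and $(\Jc\cup\Nc,\Lc,\Kc)$.
Fix $\y_\Jc$ outside a null set, so that these two instances hold for almost every $\y_\Kc$ and almost every $\y_\Nc$, respectively.

For the moment, let $\bth$, $\y_\Kc$ and $\y_\Nc$ be independent with positive densities.
For positive random variables $U$ and $V$ that depend on $\y_\Lc$, write $U\approx V$ if, for every $\eta>0$,
\[
\lim_{\om\to\infty}\ \esssup_{\min_{i\in\Lc}|y_i|\ge\om}P(|\log(U/V)|>\eta)=0 .
\]
Such a relation remains true under any other absolutely continuous law.
By Bayes' theorem,
\begin{align*}
\frac{p(\bth|\y_\Jc,\y_\Kc,\y_\Lc)}{p(\bth|\y_\Jc,\y_\Kc)}&=\frac{p(\y_\Lc|\bth,\y_\Jc,\y_\Kc)}{p(\y_\Lc|\y_\Jc,\y_\Kc)},\\
\frac{p(\y_\Nc|\y_\Jc,\y_\Kc,\y_\Lc)}{p(\y_\Nc|\y_\Jc,\y_\Kc)}&=\frac{p(\y_\Lc|\y_\Jc,\y_\Kc,\y_\Nc)}{p(\y_\Lc|\y_\Jc,\y_\Kc)}.
\end{align*}
For almost every $\y_\Kc$, (\ref{eq:def}) says that each left side tends to $1$ in mean under the density in its denominator, essentially uniformly in $\y_\Lc$.
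These densities are positive, so the convergence also holds in probability under our auxiliary law.
Average over $\y_\Kc$, using Fubini's theorem and dominated convergence, and then repeat the argument with $\Kc$ and $\Nc$ exchanged.
This gives
\begin{align*}
p(\y_\Lc|\bth,\y_\Jc,\y_\Kc)&\approx p(\y_\Lc|\y_\Jc,\y_\Kc)\\
&\approx p(\y_\Lc|\y_\Jc,\y_\Kc,\y_\Nc)\approx p(\y_\Lc|\y_\Jc,\y_\Nc).
\end{align*}
The first relation proves part (ii).

The first and last members of the chain are independent.
Call them $U$ and $V$, and let $c(\y_\Lc)$ be the smallest median of $V$.
Independence gives $P(|\log(U/c)|>\eta)\le2P(|\log(U/V)|>\eta)$.
Hence
\begin{equation}
p(\y_\Lc|\bth,\y_\Jc,\y_\Kc)\approx c(\y_\Lc).
\label{eq:flat}
\end{equation}

Let $T$ send $\bbe$ to $2\bbe-\bal_0$, $\si$ to $2\si$, and $y_i$ to $2y_i-\x_i^\top\bal_0$.
It fixes $\y_\Jc$ and all standardized residuals.
By (\ref{eq:lik}),
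\[
p(\y_\Lc|\bth,\y_\Jc,\y_\Kc)=2^\ell\,p(T\y_\Lc|T\bth,\y_\Jc,T\y_\Kc).
\]
The law of $(T\bth,T\y_\Kc)$ is absolutely continuous, so (\ref{eq:flat}) applies to both sides.
Thus the nonrandom quantities $c(\y_\Lc)$ and $2^\ell c(T\y_\Lc)$ satisfy $c(\y_\Lc)\approx2^\ell c(T\y_\Lc)$.

Return to the law of $(\bth,\y_\Kc)$ given in the lemma.
By the above, there is a finite measurable $M(\y_\Jc)$ such that two facts hold for almost every $\z$ with $\min_i|z_i|\ge M(\y_\Jc)$.
First,
\[
2^{-\ell-\ep/2}\le\frac{c(\X_\Lc\bal_0+2\z)}{c(\X_\Lc\bal_0+\z)}\le2^{-\ell+\ep/2}.
\]
Second, at $\y_\Lc=\X_\Lc\bal_0+\z$, the ratio of the two sides of (\ref{eq:flat}) lies in $[2^{-\ep/4},2^{\ep/4}]$ with probability at least $1-\ep/4$.
Use the first fact at $\z,2\z,\dots,(\om/2)\z$ and the second at $\z$ and $\om\z$.
Since $\om\ge2$, part (i) holds with probability at least $1-\ep/2$ for almost every such $(\y_\Jc,\z)$.
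It remains to choose $M$ with $P(M(\y_\Jc)>M)\le\ep/2$ and to integrate over $(\y_\Jc,\z)$.
\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrade, J.A.A. and O'Hagan, A. (2011). Bayesian robustness modelling of location and scale parameters. {\it Scand. J. Statist.} {\bf38}, 691--711.
\item Arashi, M. (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.
\item Davies, P.L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. {\it Ann. Statist.} {\bf15}, 1269--1292.
\item Dawid, A.P. (1973). Posterior expectations for large observations. {\it Biometrika} {\bf60}, 664--667.
\item Desgagn\'e, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. {\it Ann. Statist.} {\bf43}, 1568--1595.
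\item Fern\'andez, C. and Steel, M.F.J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. {\it Biometrika} {\bf86}, 153--167.
\item Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\item Gagnon, P. and Desgagn\'e, A. (2024). Reconciling Bayesian and frequentist approaches to robustness against outliers. arXiv:2408.10478.
\item Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Anal.} {\bf15}, 389--414.
\item Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. {\it Statist. Probab. Lett.} {\bf193}, 109693.
\item Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.
\item Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. {\it Comput. Statist. Data Anal.} {\bf173}, 107517.
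\item Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
\item O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. {\it J. Roy. Statist. Soc. B} {\bf41}, 358--367.
\item O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. {\it Braz. J. Probab. Stat.} {\bf26}, 372--401.
\item \v{S}iki\'c, H., Song, R. and Vondra\v{c}ek, Z. (2006). Potential theory of geometric stable processes. {\it Probab. Theory Related Fields} {\bf135}, 547--575.
\item von Renesse, M.-K. and Sturm, K.-T. (2009). Entropic measure and Wasserstein diffusion. {\it Ann. Probab.} {\bf37}, 1114--1191.
\end{list}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Properties of the Error Model (\ref{eq:gamma})}
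Let $\phi_s$ be the gamma density with shape $\lambda s$ and rate $\lambda$.
For $d>0$, put $u(d)=\int_0^\infty\phi_s(d)\,ds$, and let $Z(d)$ have the density $s\mapsto\phi_s(d)/u(d)$.
The function $u$ is the potential density of the gamma process.
Its asymptotics are known (\v{S}iki\'c et al., 2006), and we include a short proof.

\begin{lem}
\label{lem:u}
\begin{itemize}
\item[{\rm(i)}] The function $u$ is positive and continuous, $u(d)\to1$ as $d\to\infty$, and $\lambda d(\log d)^2u(d)\to1$ as $d\to0$. In particular, $u(d)/u(d')\to1$ uniformly as $d/d'\to1$.
\item[{\rm(ii)}] As $d\to\infty$, $Z(d)/d\to1$ in probability. Over all $d>0$, the variables $Z(d)/(1+d)$ are tight, and each moment of $(1+d)/\{1+Z(d)\}$ is bounded.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}\ \
Put $z=\lambda d$ and $h_z(x)=z^{x-1}e^{-z}/\Gamma(x)$.
Then $u(d)=\int_0^\infty h_z(x)dx$, and $\lambda Z(d)$ has density $h_z/u(d)$.
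Both depend continuously on $d$.
For $z<1$, substituting $x=t/|\log z|$ gives
\[
z(\log z)^2u(d)=e^{-z}\int_0^\infty\frac{te^{-t}}{\Gamma(1+t/|\log z|)}\,dt .
\]
Since $1/\Gamma$ is bounded on $[1,\infty)$, this tends to $1$ as $z\to0$.
The same substitution shows that $Z(d)\to0$ in probability.

Now let $z\to\infty$.
The function $h_z$ is log-concave, its maximum is $O(z^{-1/2})$ by Stirling's formula, and $h_z(1),h_z(2),\dots$ are the Poisson probabilities with mean $z$.
Its integral over any interval therefore differs from the corresponding Poisson probability by $O(z^{-1/2})$.
Hence $u(d)\to1$ and $Z(d)/d\to1$ in probability.
Finally, $h_z$ increases on $(0,z]$, so $P(Z(d)\le d/2)\le zh_z(z/2)/u(d)$.
By Stirling's formula this is exponentially small in $z$, which gives the moment bounds.
\hfill$\Box$

\pf{Proof of Lemma \ref{lem:gaps}}
Put $D_i=\si+|y_i-\beta|$ and $t_i=\sgn(y_i-\beta)\log(D_i/\si)$.
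Then $t_i$ is the value of $G(\xi_i)$, and $dt_i/dy_i=1/D_i$.
Let $\Delta_i$ be the distance from $y_i$ to the next point of $\{\beta,y_1,\dots,y_n\}$ in the direction of $\beta$.
The corresponding distance on the $t$ scale is $d_i=-\log(1-\Delta_i/D_i)$.

The process $G$ is strictly increasing, so the $\xi_i$ have the same order and signs as the $t_i$.
Given their spacings $s_i$, measured toward $0$ in the same way, the $d_i$ are independent with densities $\phi_{s_i}$.
Integrating over the spacings gives
\begin{equation}
p(\y|\bth)=\Big\{\prod_{i=1}^n\frac{u(d_i)}{D_i}\Big\}E\Big[\prod_{i=1}^n\psi(S_i)\Big],\qquad
S_i=\sgn(t_i)\sum_{j:\,0<t_j/t_i\le1}Z_j ,
\label{eq:exact}
\end{equation}
where the $Z_j$ are independent and distributed as $Z(d_j)$.
The sum of the $d_j$ over the same indices is $|t_i|$.
Therefore
\[
\frac{1+|t_i|}{1+|S_i|}\le\sum_{j=1}^n\frac{1+d_j}{1+Z_j},\qquad
\frac{1+|S_i|}{1+|t_i|}\le1+\sum_{j=1}^n\frac{Z_j}{1+d_j}.
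\]
Since $\psi(s)\asymp(1+|s|)^{-2}$, part (ii) of Lemma \ref{lem:u} shows that $\prod_i\{\psi(S_i)/\psi(t_i)\}$ is bounded in $L^2$ and exceeds a positive constant with probability at least $1/2$, uniformly in $\y$ and $\bth$.
Thus the expectation in (\ref{eq:exact}) is $\asymp\prod_i\langle D_i/\si\rangle^{-2}$.
By part (i) of that lemma, $u(-\log(1-x))\asymp1/(x\langle x\rangle^2)$ for $0<x<1$.
Hence
\[
p(\y|\bth)\asymp\prod_{i=1}^n\frac1{\Delta_i\langle D_i/\Delta_i\rangle^2\langle D_i/\si\rangle^2}.
\]

Choose an observation nearest to $\beta$.
It has $\Delta_i=r$ and $D_i=\si+r$, so its factor is $\asymp1/(r\langle r/\si\rangle^2)$.
Match every other observation $y_i$ with the gap adjacent to it on the side of $\beta$.
This is a bijection onto the $n-1$ gaps.
If $y_i$ is matched with the $j$th gap, then it is an endpoint of that gap farthest from $\beta$, so
\[
\si_j/2\le\Delta_i\le\si_j,\qquad D_i=\si+\si_j/2+|\beta-\beta_j| .
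\]
Its factor is therefore $\asymp1/\{\si_jw(\bth,\bth_j)^2\}$.
This proves part (i).

For part (ii), define
\[
c(\y_\Lc)=\prod_{i\in\Lc}\frac{\psi(\log|y_i|)}{|y_i|}\ \prod_{(i',i)}u\Big(\log\frac{|y_i|}{|y_{i'}|}\Big),
\]
where the second product is over consecutive outliers of the same sign with $|y_{i'}|<|y_i|$.
Apply (\ref{eq:exact}) to $\Ic\cup\Lc$.
Eventually no outlier lies between $\beta$ and a point of $\y_\Ic$.
The factors $u(d_i)/D_i$ and the joint law of the $S_i$, $i\in\Ic$, are then the same as in $p(\y_\Ic|\bth)$.

For $i\in\Lc$, we have $D_i/|y_i|\to1$ and $\psi(t_i)/\psi(\log|y_i|)\to1$.
For the innermost outlier of either sign, $d_i\to\infty$ and so $u(d_i)\to1$.
For a consecutive pair $(i',i)$,
\[
d_i=\int_{|y_{i'}|}^{|y_i|}\frac{dx}{x+\si-\sgn(y_i)\beta}=\{1+o(1)\}\log\frac{|y_i|}{|y_{i'}|},
\]
however close or far apart the two outliers are.
By part (i) of Lemma \ref{lem:u}, $u(d_i)/u(\log|y_i/y_{i'}|)\to1$.

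Finally, let $i\in\Lc$.
Each $j$ in the sum defining $S_i$ has $d_j\le|t_i|$, and $|t_i|\to\infty$.
Part (ii) of Lemma \ref{lem:u} gives $(Z_j-d_j)/|t_i|\to0$ in probability, by tightness when $d_j$ is bounded and by $Z_j/d_j\to1$ when it is large.
So $S_i/t_i\to1$ and $\psi(S_i)/\psi(t_i)\to1$ in probability.
By the $L^2$ bound above,
\[
E\Big[\prod_{i\in\Ic\cup\Lc}\psi(S_i)\Big]\Big/\prod_{i\in\Lc}\psi(t_i)\to E\Big[\prod_{i\in\Ic}\psi(S_i)\Big].
\]
Substituting these limits into (\ref{eq:exact}) proves part (ii).
\hfill$\Box$

\end{document}
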